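\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\ep}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fl}{\operatorname{Fl}}
\numberwithin{equation}{section}

\begin{document}

\title{A closing lemma for Cauchy horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
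In his paper on chronology protection, Hawking asserted that an arbitrarily small perturbation of the metric makes a compactly generated Cauchy horizon contain a closed null geodesic. We prove this in the $C^2$ topology, in every dimension and without any regularity assumption on the horizon. More precisely, for an open and dense set of metrics, a future Cauchy horizon with a past imprisoned generator contains a closed, future incomplete null geodesic. The main tool is a Lasry--Lions regularization of achronal boundaries, which we use to show that a suitable blow-up of the recurrent generators is linear.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $L$ be a Tonelli Lagrangian on a closed manifold, with forward and backward Lax--Oleinik semigroups $T_t$ and $\hat T_t$. Extending a theorem of Lasry and Lions \cite{LL}, Bernard \cite{Bernard} showed that $\hat T_s\circ T_tu$ is of class $C^{1,1}$ for small $s$, and deduced that $C^{1,1}$ critical subsolutions exist. These are a basic tool in the study of the Aubry set. A central question about this set is whether a small perturbation of $L$ creates a periodic orbit in it. Figalli and Rifford \cite{FR} achieved this with $C^2$-small potentials when a sufficiently smooth critical subsolution exists. Du, Su and Thieullen \cite{DST} recently removed that assumption.

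Metsch \cite{Metsch} carried the regularization over to globally hyperbolic spacetimes, for functions with timelike superdifferentials. In such a spacetime no causal curve is recurrent. Recurrence begins where global hyperbolicity ends, and there it is lightlike: the natural Lorentzian Aubry sets are the compact invariant sets of generators of a Cauchy horizon.

For these sets the closing problem goes back to 1992. Hawking \cite{Hawking} modelled the creation of a time machine by a compactly generated Cauchy horizon, and based his analysis on a closed null geodesic in the horizon. Such a geodesic need not exist, but he asserted that an arbitrarily small perturbation of the metric produces one, and that its presence is stable. See also \cite{Thorne}, and the introduction of \cite{Min16}, where both assertions are recalled. It is known that almost closed generators exist \cite{Hawking,KRW,Min14}. On the other hand, Chru\'sciel and Isenberg \cite{CI} showed that the generators can have arbitrary nonsingular dynamics, and that \emph{attracting} closed generators (``fountains'') are not generic. We know of no earlier proof of Hawking's assertion. In this paper we prove it in the $C^2$ topology, with a closed geodesic that survives all further small perturbations.

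\subsection{Setting and results}

Let $M$ be a smooth manifold of dimension $n+2\geq3$. All Lorentzian metrics are smooth and time-oriented. A \emph{partial Cauchy hypersurface} is a closed acausal topological hypersurface $S\subseteq M$. We write $\G(S)$ for the set of metrics for which $S$ is a partial Cauchy hypersurface. For $g\in\G(S)$, let $D^+(S,g)$ be the set of points from which every past inextendible causal curve meets $S$. The future Cauchy horizon is
\[
H^+(S,g)=\overline{D^+(S,g)}\setminus D^+(S,g).
\]
It is ruled by past inextendible null geodesics, its \emph{generators}. A generator is \emph{past imprisoned} if, followed to the past, it remains in a compact set. The horizon is \emph{compactly generated} if it is nonempty and one compact set eventually contains each generator in this way. A null geodesic is \emph{closed} if its velocity returns to a positive multiple of itself.

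\begin{theorem}[Closing lemma for Cauchy horizons]\label{main}
Let $g\in\G(S)$, and suppose that $H^+(S,g)$ has a past imprisoned generator. Then there is a compact set $K\subseteq H^+(S,g)$ with the following property. For every neighbourhood $U\Subset M$ of $K$ and every $\ep>0$ there is $g'\in\G(S)$, with $g'=g$ outside $U$ and $\|g'-g\|_{C^2(U)}<\ep$, such that:
\begin{enumerate}[(i)]
\item $H^+(S,g')$ contains a closed null geodesic, which lies in $U$ and is future incomplete.
\item The same holds for every metric in a $C^2_{loc}$-neighbourhood of $g'$ in $\G(S)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Generic horizons]\label{generic}
There is a subset of $\G(S)$, open and dense in the Whitney $C^2$ topology, on which the following alternative holds: either no generator of $H^+(S)$ is past imprisoned, or $H^+(S)$ contains a closed, future incomplete null geodesic. In particular, every metric in this set with a compactly generated horizon is null geodesically incomplete.
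\end{corollary}

Indeed, by the theorem, the union of the interiors of the two alternatives is dense.

\subsection{Discussion}

(1) Hawking had the $C^\infty$ topology in mind, and we make no claim about topologies finer than $C^2$. The $C^2$ topology controls the curvature, hence the stress-energy tensor. It is the $C^1$ topology for the geodesic flow, which is the range of Pugh's closing lemma \cite{Pugh}. By \cite[Proposition 3.1]{CI}, every nonsingular flow on a closed $3$-manifold is the generator flow of a Cauchy horizon, so finer topologies lead to the $C^r$ closing problem for general vector fields. As in \cite{CI}, no field equations are imposed.
\medskip

\noindent(2) Locally, a horizon is the graph of a solution of a Hamilton--Jacobi equation whose Hamiltonian depends on the unknown. The derivative with respect to the unknown is the surface gravity $\kappa$, which may be large, vanish or change sign. The setting of \cite{FR,DST} corresponds to $\kappa\equiv0$. In \cite{DST} the periodic orbit is selected by minimizing the action of closed curves, and for $\kappa\not\equiv0$ there is no such action. Like \cite{FR}, we follow Pugh's strategy of moving from one passage of an orbit to another in many small steps. The intermediate null geodesics must then be achronal together with $K$. In \cite{FR} the corresponding property comes from the assumed smoothness of a subsolution. Here it comes from Theorem \ref{linear}, which needs no such assumption and is the main new step.
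\medskip

\noindent(3) Several ingredients are borrowed. The rescaling is Penrose's plane wave limit \cite{Penrose,BFW}, and the Riccati solution in Lemma \ref{green} is Green's \cite{Green}. The convexity argument in Proposition \ref{LL} is that of Lasry and Lions. Appendix \ref{appB} uses tangent measure distributions, as developed in \cite{MP,Hochman}. Lemma \ref{weights} replaces the linear algebra of Pugh and Mai \cite{Pugh,Mai} by the determinant minimization of Barthe and Forster \cite{Barthe,Forster}. Selecting returns by means of an invariant measure goes back to Ma\~n\'e \cite{Mane}. The first half of Lemma \ref{gravity} is a variant of the completeness argument for generators \cite{Min14}.

\subsection{Plan of the paper}

Section \ref{prelim} introduces barriers and plane wave limits. In Section \ref{secLL} we regularize the horizon and construct the linear blow-up. In Section \ref{secclose} we close a generator inside a locally achronal hypersurface. Section \ref{secproof} makes the closed geodesic stable and shows that it lies on the new horizon.

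\section{Preliminaries}\label{prelim}

From now on $g$ is as in Theorem \ref{main}, and $H:=H^+(S,g)$. We use the following standard facts (\cite[Chapter 14]{ONeill}, \cite[Chapter 8]{Wald}).
\begin{itemize}
\item The domain of dependence $D(S)$ is open. The horizon $H$ is a closed achronal topological hypersurface in $I^+(S)$, disjoint from $I^-(D^+(S))$, and $I^+(S)\cap I^-(H)\subseteq D^+(S)$.
\item If $A$ is closed, each point of $\partial I^+(A)\setminus A$ is the future endpoint of a null geodesic in $\partial I^+(A)$ which is past inextendible or starts on $A$.
\item A causal curve in an achronal set is an unbroken null pregeodesic.
\end{itemize}

Fix a complete Riemannian metric $h$ and a future timelike vector field $Z$, with local flow $\Fl_v$. We always parametrize null geodesics by $g(\dot\gamma,Z)=-1$, and ``length'' refers to this parameter. This defines a local flow $\varphi_t$ on
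\[
\mathcal N:=\{\xi\in TM\mid g(\xi,\xi)=0,\ g(\xi,Z)=-1\},
\]
which we regard as a submanifold of some $\R^D$. The geodesic equation reads
\[
\nabla_t\dot\gamma=-\kappa(\dot\gamma)\dot\gamma,\qquad \kappa(\xi):=-\tfrac12(\mathcal L_Zg)(\xi,\xi).
\]
A closed null geodesic with $\oint\kappa>0$ is future incomplete. For covectors we put $\kappa(\alpha):=\frac12(\mathcal L_Zg^{-1})(\alpha,\alpha)$, so that $\kappa(\xi^\flat)=\kappa(\xi)$.

The $\alpha$-limit set of a past imprisoned generator contains a compact minimal set $\hat K\subseteq\mathcal N$. Its projection $K\subseteq H$ is the set in Theorem \ref{main}. We work in a flow box
\[
U_0:=\{\Fl_v(x)\mid x\in H_0,\ |v|<v_0\}\Subset U\cap I^+(S),
\]
where $H_0$ is an open neighbourhood of $K$ in $H$, so small that $\Fl_{\pm v_0/2}(H_0)\subseteq I^\pm(K)$. A small change of $g$ with compact support in $U_0$ stays in $\G(S)$, because future causal curves still cannot leave $I^+(S)$.

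The letter $C$ denotes constants depending only on the objects fixed so far. Lemmas \ref{pinch}, \ref{glue} and \ref{green} use only $C^2$ bounds for the metric. They therefore hold, with the same constants, for all metrics $C^2$-close to $g$.

\subsection{Barriers}

\begin{definition}[Height functions and barriers]
A \emph{height function} is a locally Lipschitz function $F$ on an open union of flow lines of $U_0$, with $ZF=1$ and with a zero on each line. We put
\[
\E_g[F]:=\tfrac12g^{-1}(dF,dF)\big|_{\{F=0\}},
\]
regarded as a function of the flow line. We call $F$ a \emph{barrier} if $\E_g[F]\leq0$ a.e.
\end{definition}

A barrier satisfies $|dF|_h\leq C$, and $dF(X)\geq-C|F||X|_h$ for future causal $X$. By convexity, inequalities of this kind pass from almost every point to Clarke's generalized differential, so they can be integrated along every causal curve. Hence past directed causal curves in $U_0$ cannot leave $\{F<0\}$, and $\{F=0\}$ is achronal in $U_0$. Conversely, an achronal boundary $\Sigma\supseteq K$ meets each flow line of $U_0$ once, so it is the zero set of a barrier $F_\Sigma$.

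All our perturbations have the form $g[\psi]$, where $\psi$ is a function and
\begin{equation}\label{potential}
g[\psi]^{-1}:=g^{-1}-2\psi\,Z\otimes Z,\qquad\text{so that}\qquad \E_{g[\psi]}[F]=\E_g[F]-\psi|_{\{F=0\}}.
\end{equation}
Where $\psi>0$, the light cones become strictly narrower.

\begin{lemma}[Pinching]\label{pinch}
\begin{enumerate}[(i)]
\item Let $F$ be a barrier on $U_0$, and let $\gamma:\R\to\{F=0\}$ be a null geodesic lying close to $K$. Then
\[
\bigl|F(\exp^h_{\gamma(t)}X)+g(\dot\gamma(t),X)\bigr|\leq C|X|_h^2\qquad\text{for }|X|_h\leq1/C.
\]
\item Let $\Sigma\supseteq K$ be an achronal boundary, and let $\xi\in\hat K$ be based at $x$. Let $\eta\in\mathcal N$ be the velocity, at an endpoint $x'$ near $x$, of a null segment in $\Sigma$ of length at least $l$. Then $|\eta-\xi|\leq C_l\,d_h(x,x')$. Moreover, $dF_\Sigma=-\eta^\flat$ at $x'$ if the differential exists.
\end{enumerate}
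In particular, $\hat K$ is a Lipschitz graph over $K$.
\end{lemma}

\begin{proof}
Let $x'$ and $x''$ be joined by a null segment in $\{F=0\}$ of small fixed length, with velocity $\eta$ at $x'$. Near $x'$, the light cone with vertex $x''$ is the zero set of a height function $Q$ with $dQ=-\eta^\flat$ at $x'$. Its $C^2$ norm is bounded, since the normal of the cone is the geodesic velocity and the geodesic flow is $C^1$-bounded. Achronality gives $F\geq Q$ if $x''$ lies in the past of $x'$, and $F\leq Q$ if it lies in the future. Using both cones gives (i).

In (ii), the function $Q+g(\xi,(\exp_x^h)^{-1}(\cdot))$ is bounded on one side by $Cd_h(x,\cdot)^2$, and is $O(d_h(x,x')^2)$ at $x'$. By Taylor's formula, its differential at $x'$ is $O(d_h(x,x'))$.
\end{proof}

\begin{lemma}[Gluing]\label{glue}
Let $Q,F_1$ be height functions with $|dQ|_h,|dF_1|_h\leq C$, and let $\phi$ be smooth with $0\leq\phi\leq1$ and $Z\phi=0$. Put $\Delta:=F_1-Q$ and $F:=\phi^2Q+(1-\phi^2)F_1$. Then, almost everywhere,
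\[
\E_g[F]\leq\phi^2\E_g[Q]+(1-\phi^2)\E_g[F_1]+2|\Delta|\,|g^{-1}(dQ,d\phi)|+C\Delta^2(1+|d\phi|_h^2),
\]
where $g^{-1}(dQ,d\phi)$ is evaluated on $\{Q=0\}$.
\end{lemma}
\begin{proof}
This is a computation, given in Appendix \ref{appA}.
\end{proof}

\subsection{Plane wave limits and the Lax--Oleinik operators}

Let $\gamma$ be as in Lemma \ref{pinch}(i). Choose orthonormal fields $e_1,\dots,e_n$ along $\gamma$, orthogonal to $\dot\gamma$ and $Z$, with $g(\nabla_te_i,e_l)=0$. They are determined by the frame at $t=0$. We use the coordinates
\begin{equation}\label{chart}
(t,x,v)\mapsto\Fl_v\bigl(\exp_{\gamma(t)}(x^ie_i(t))\bigr),
\end{equation}
in which $\partial_v=Z$. On the axis $\{x=0,v=0\}$ we have
\[
g_{tt}=g_{ti}=g_{vi}=0,\quad g_{tv}=-1,\quad g_{il}=\delta_{il},\quad \partial_ig_{tt}=\partial_lg_{ti}=0,\quad\partial_vg_{tt}=-2\kappa.
\]
Put $R(t):=-\frac12D_x^2g_{tt}(t,0,0)$. This is a curvature term, so $|R|\leq C$. Replace $(x,v)$ by $(rx,r^2v)$ and $g$ by $r^{-2}g$. As $r\to0$, the metric converges in $C^\infty_{loc}$ to the plane wave
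\[
g_0=-2\,dt\,dv+|dx|^2-\bigl(2\kappa(t)v+\langle R(t)x,x\rangle\bigr)dt^2.
\]
For this metric,
\begin{equation}\label{HJ}
\E_{g_0}[v-q(t,x)]=\partial_tq+\tfrac12|D_xq|^2+\kappa q+\tfrac12\langle Rx,x\rangle.
\end{equation}
Define
\[
k(t):=\int_0^t\kappa,\qquad L(t,x,\dot x):=\tfrac12e^{k(t)}\bigl(|\dot x|^2-\langle Rx,x\rangle\bigr).
\]
A curve $(t,x(t),v(t))$ is $g_0$-timelike if $\frac d{dt}(e^kv)>L$, and null if equality holds. The extremals of $L$ are the \emph{Jacobi fields}, that is, the solutions of $\ddot J+\kappa\dot J+RJ=0$. We identify them with their data $(J(0),\dot J(0))\in\R^{2n}$.

Every curve from $x=0$ to $x=0$ has nonnegative action. Otherwise, for small $r$, a timelike curve would lead from a point above the axis to a point below it. Hence there are no conjugate points, and the minimal action $c_{s,t}(y,x)$ from $y$ at time $s$ to $x$ at time $t>s$ is a quadratic form in $(y,x)$. The Lax--Oleinik operators are
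\[
T_{s,t}f(x):=\inf_y\bigl(f(y)+c_{s,t}(y,x)\bigr),\qquad \hat T_{s,t}f(y):=\sup_x\bigl(f(x)-c_{s,t}(y,x)\bigr).
\]

\begin{lemma}[A bounded Riccati solution]\label{green}
There is a symmetric solution of $\dot G+G^2+\kappa G+R=0$ on $\R$ with $|G|\leq C$. If $\gamma$ is closed, $G$ is periodic as a tensor along $\gamma$.
\end{lemma}
\begin{proof}
The identity $\frac12e^{k(t)}\langle G_s(t)x,x\rangle=c_{s,t}(0,x)$ defines a solution $G_s$ on $(s,\infty)$. It decreases as $s\to-\infty$. For $s\leq t-1$ we have $-c_{t,t+1}(x,0)\leq c_{s,t}(0,x)\leq c_{t-1,t}(0,x)$, so $|G_s(t)|\leq C$. Take the limit $s\to-\infty$.
\end{proof}

\begin{remark}[The height function of a curve]\label{attached}
Consider a metric in the coordinates \eqref{chart}, rescaled or not, and a curve $\Gamma=(t,\sigma(t),\beta(t))$. With $y:=x-\sigma(t)$, we attach to $\Gamma$ the function
\[
Q:=v-q,\qquad q:=\beta+\langle p,y\rangle+\tfrac12\langle Gy,y\rangle.
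\]
Here $p(t)$ is chosen so that $dQ$ annihilates $\{\dot\Gamma,\partial_v\}^\perp$ along $\Gamma$. For $g_0$ this means $p=\dot\sigma$, and for the axis it means $p=0$. Near these two cases $p$ depends smoothly on the metric and on $(\Gamma,\dot\Gamma)$. We record two properties.
\begin{enumerate}[(a)]
\item If $\psi=\E_g[Q]$ on $\Gamma$, then $\Gamma$ is null for $g[\psi]$. Indeed, the $g[\psi]$-gradient of $Q$ is then null, tangent to $\{Q=0\}$ and contained in the span of $\dot\Gamma$ and $Z$. So it is a multiple of $\dot\Gamma$.
\item If $\Gamma$ is a null geodesic of $g$, then $\E_g[Q]$ and its differential vanish on $\Gamma$. Indeed, there $\nabla Q$ is a multiple of $\dot\Gamma$, so $d\bigl(\frac12g^{-1}(dQ,dQ)\bigr)=\nabla_{\nabla Q}dQ$ is a multiple of $dQ$.
\end{enumerate}
\end{remark}

\begin{definition}[Domination and calibration]
A function $u(t,x)$ is \emph{dominated} if $u(t,x)-u(s,y)\leq c_{s,t}(y,x)$ for $s<t$. In this case
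\[
\Theta_t(J):=\tfrac12e^{k(t)}\langle J(t),\dot J(t)\rangle-u(t,J(t))
\]
is nondecreasing in $t$ for every Jacobi field $J$, since the first term is a primitive of $L(t,J,\dot J)$. Its increment over an interval is the \emph{defect} of $J$ there. We call $J$ \emph{calibrated} if $\Theta_t(J)$ is constant.
\end{definition}

\begin{definition}[Blow-ups]
A \emph{blow-up} consists of points $\xi_j\to\xi$ in $\hat K$, convergent frames at these points, and scales $r_j\to0$. We use the chart \eqref{chart} along the geodesic of $\xi_j$, rescaled by $r_j$. The rescaled metrics $g_j$ converge to the plane wave $g_0$ of $\xi$.

The geodesic of a vector $\eta\in\mathcal N$ near $\xi$ crosses $\{t=0\}$ with certain unscaled data $(x,dx/dt)$. We denote by $\pi:T_\xi\mathcal N\to\R^{2n}$ the differential of this map.
\end{definition}

\begin{lemma}[Limits of achronal boundaries]\label{limits}
Given a blow-up, write achronal boundaries $\Sigma_j\supseteq K$ as graphs $v=w_j(t,x)$ in the rescaled charts. On compact sets and for large $j$, the following holds.
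\begin{enumerate}[(i)]
\item We have $|w_j|\leq C|x|^2$. At an endpoint of a null segment of length $\frac12$ in $\Sigma_j$, the rescaled velocity and $dw_j$ (if it exists) are bounded by $C(1+|x|^2)$. In particular, such geodesics subconverge in $C^\infty_{loc}$ to null geodesics of $g_0$.
\item If $w_j\to w$ locally uniformly, then $u:=e^kw$ is dominated.
\item If moreover $\eta_j\in\hat K$ and $(\eta_j-\xi_j)/r_j\to z$, then $J=\pi z$ is calibrated, and the geodesics of $\eta_j$ converge in $C^\infty_{loc}$ to $(t,J(t),w(t,J(t)))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Before rescaling, Lemma \ref{pinch} gives $v=O(|x|^2)$ and $\dot x,\dot v=O(|x|)$. The null condition improves the last bound to $\dot v=O(|x|^2)$. This proves (i). Part (ii) holds because a compact $g_0$-timelike curve is $g_j$-timelike for large $j$, so it cannot pass from above $\Sigma_j$ to below it. Part (iii) follows from (i).
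\end{proof}

\section{A null Lasry--Lions regularization}\label{secLL}

In this section we assume that $K$ is not a closed geodesic. The geodesics in $K$ are then injective. Hence the rescaled charts are embeddings on any given compact set, for large $j$.

\subsection{Convexity and defects}

Fix a blow-up, and consider the achronal boundary $H^-:=\partial I^-(K)\supseteq K$. Each of its points is the initial point of a future inextendible null geodesic in $H^-$, because a generator which reaches $K$ continues in $K$ without a corner. By Lemma \ref{limits}, after passing to a subsequence, $H^-$ has a dominated limit $u^-$, and
\[
u^-(0,\cdot)=\hat T_{0,\tau}u^-(\tau,\cdot)\qquad\text{for all }\tau>0.
\]
Let $Y_j$ be the part of the graph of $H^-$ over $\{t=0,\ |x|\leq r_j^{-1/2}\}$. We replace the horizon by
\[
\Sigma_j:=\partial I^+(H\cup Y_j).
\]

\begin{proposition}[Lasry--Lions regularization of the horizon]\label{LL}
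We have $K\subseteq\Sigma_j$, and $F_{\Sigma_j}\to F_H$ locally uniformly. For each $\tau>1$, the functions $e^kw_j$ converge locally uniformly on $[1,\tau]\times\R^n$ to
\[
u(t,\cdot):=T_{0,t}\circ\hat T_{0,\tau}u^-(\tau,\cdot),
\]
and the bounds of Lemma \ref{limits}(i) hold there. With $u(0,\cdot):=u^-(0,\cdot)$, the function $u$ is dominated, $u(t,0)=0$, and every field calibrated for $u^-$ is calibrated for $u$. Finally, the functions
\begin{equation}\label{convex}
x\mapsto c_{0,t}(0,x)-u(t,x)\qquad\text{and}\qquad x\mapsto u(t,x)+c_{t,\tau}(x,0)
\end{equation}
are convex for $0<t\leq\tau$ and $0\leq t<\tau$, respectively.
\end{proposition}

\begin{proof}
The set $H\cup Y_j$ misses $I^-(K)$, so $I^+(H\cup Y_j)$ misses $\overline{I^-(K)}$. Hence $K\cup Y_j\subseteq\Sigma_j$.

Clearly $F_{\Sigma_j}\geq F_H$. If $F_H(z)<0$, then $z\ll z'$ for some $z'\in D^+(S)$, so $\overline{I^-(z)}\subseteq I^-(z')$ misses $K$. As $Y_j$ shrinks to a point of $K$, we get $z\notin I^+(H\cup Y_j)$, that is $F_{\Sigma_j}(z)\leq0$, for large $j$. Thus $F_{\Sigma_j}\to F_H$.

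Timelike curves starting just above $Y_j$ show that $\limsup e^kw_j\leq u$. For the converse, let $\gamma$ be the geodesic of $\xi$, and take a point of $\Sigma_j$ over a compact subset of $[1,\tau]\times\R^n$. It is the future endpoint of a null geodesic which remains in $\Sigma_j$ towards the past, at least until it meets $Y_j$. Since $\gamma(0)\notin\gamma([1,\tau])$, the length of this segment is bounded below. By Lemma \ref{pinch}(ii), the geodesic follows $\gamma$. It therefore stays in $\Sigma_j$ down to $t=0$, where it lies in $Y_j$, and Lemma \ref{limits}(i) applies. Passing to the limit along these geodesics gives $\liminf e^kw_j\geq u$.

Domination is clear. The statements on calibration and on $u(t,0)$ follow from $u\geq u^-$, with equality at $t=0$.

The first function in \eqref{convex} is a supremum of affine functions. So is $\Psi:=u(0,\cdot)+c_{0,\tau}(\cdot,0)$. For $0<t<\tau$,
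\[
u(t,x)+c_{t,\tau}(x,0)=\inf_y\Bigl(\Psi(y)+\bigl[c_{0,t}(y,x)+c_{t,\tau}(x,0)-c_{0,\tau}(y,0)\bigr]\Bigr).
\]
The bracket is a nonnegative quadratic form in $(y,x)$, hence convex. A partial infimum of a jointly convex function is convex.
\end{proof}

Put $\|J\|_t:=e^{k(t)/2}|(J(t),\dot J(t))|$. The next lemma shows that, at most times, convex combinations of calibrated fields are almost calibrated. It uses both convexity properties in \eqref{convex}.

\begin{lemma}[Defects are rare]\label{rare}
For $\Lambda,\eta>0$ there is an integer $N_0$, independent of $\tau$, with the following property. Let $u$ be as in Proposition \ref{LL}, let $I_1,\dots,I_{N_0}\subseteq[1,\tau-1]$ be disjoint intervals, and let $t_i\in I_i$. Suppose that
\[
B_i=-B_i\subseteq\conv\{J\text{ calibrated on }[0,\tau]\mid\|J\|_{t_i}\leq\Lambda\}.
\]
Then, for some $i$, every $J\in\frac12B_i$ has defect at most $\eta$ on $I_i$.
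\end{lemma}

\begin{proof}
Split each Jacobi field as $J=a+b$, with Jacobi fields satisfying $a(0)=0$ and $b(\tau)=0$. Then
\[
\tfrac12e^k\langle a,\dot a\rangle(t)=c_{0,t}(0,a(t)),\qquad \tfrac12e^k\langle b,\dot b\rangle(t)=-c_{t,\tau}(b(t),0).
\]
By \eqref{convex}, for $0<t<\tau$ the function $\Theta_t(a+b)$ is therefore convex in $a$ and concave in $b$. At the endpoints,
\begin{equation}\label{ends}
\Theta_\tau(a+b)=\Phi(a)-\tfrac12\omega(a,b),\qquad\Theta_0(a+b)=-\Psi(b)+\tfrac12\omega(a,b).
\end{equation}
Here $\omega(a,b):=e^k(\langle\dot a,b\rangle-\langle a,\dot b\rangle)$ does not depend on $t$, and
\[
\Phi(a):=c_{0,\tau}(0,a(\tau))-u(\tau,a(\tau)),\qquad\Psi(b):=u(0,b(0))+c_{0,\tau}(b(0),0)
\]
are convex.

Let $J=a+b$ be calibrated and $t\in[1,\tau-1]$. Testing $c_{0,\tau}$ with curves that switch between $0$ and $J$ near time $t$, we find
\[
\Phi(a)\leq c_{t-1,t}(0,J(t))-u(t,J(t)),\qquad\Psi(b)\leq u(t,J(t))+c_{t,t+1}(J(t),0).
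\]
Both right-hand sides are at most $C\|J\|_t^2$.

Let $\mathcal A$ and $\mathcal B$ be the sets of $a$- and $b$-components of the elements of $\conv\bigcup_iB_i$. They are convex and symmetric. By convexity, $\Phi\leq C\Lambda^2$ on $\mathcal A$ and $\Psi\leq C\Lambda^2$ on $\mathcal B$. Since $\Theta_0\leq\Theta_\tau$, \eqref{ends} gives $\omega\leq\Phi+\Psi$. By symmetry, $|\omega|\leq C\Lambda^2$ on $\mathcal A\times\mathcal B$. Hence $|\Theta_t|\leq C\Lambda^2$ on $\mathcal A\times\mathcal B$, for all $t\in[0,\tau]$.

Being convex-concave and bounded, the functions $\Theta_t$ are $C\Lambda^2$-Lipschitz on $\frac12\mathcal A\times\frac12\mathcal B$, for the norms with unit balls $\mathcal A$ and $\mathcal B$. So there is a finite subset of $\frac12\mathcal A\times\frac12\mathcal B$, of cardinality bounded in terms of $\Lambda$ and $\eta$, such that every element has defects within $\eta/2$ of those of a member of this subset. Each member has total defect at most $C\Lambda^2$, so its defect exceeds $\eta/2$ on at most $C\Lambda^2/\eta$ of the intervals. If $N_0$ is large, some interval is left over.
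\end{proof}

\subsection{A linear blow-up}

Fix an ergodic invariant probability measure $\mu$ on $\hat K$. Fix also a continuous function on $\R^D$ lying between the indicators of the balls of radius $1$ and $2$ about $0$. For a Radon measure $\nu$, let $[\nu]$ be the multiple of $\nu$ for which this function has integral $1$. Let $\mu_{\xi,r}$ be the image of $\mu$ under $\eta\mapsto(\eta-\xi)/r$, normalized in this way. We say that a blow-up has \emph{tangent measure} $\nu$ if $\mu_{\xi_j,r_j}\to\nu$ vaguely. Then $\supp\nu\subseteq T_\xi\mathcal N$, and every $z\in\supp\nu$ is a limit as in Lemma \ref{limits}(iii).

\begin{lemma}[A recurrent tangent measure]\label{tangent}
There is a blow-up with a tangent measure $\nu$ such that $0\in\supp\nu$, the convex hull of $\supp\nu$ is a linear subspace, and
\[
\varphi_{t_i}\xi\to\xi,\qquad\bigl[(e^{k(t_i)/2}D\varphi_{t_i})_\#\nu\bigr]\to\nu
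\]
for some sequence $t_i\to\infty$.
\end{lemma}
\begin{proof}
This is a general fact about smooth flows, proved in Appendix \ref{appB}.
\end{proof}

\begin{theorem}[Linear blow-up]\label{linear}
There are a blow-up with a tangent measure $\nu$, $0\in\supp\nu$, and achronal boundaries $\Sigma_j\supseteq K$ with the following properties. We have $F_{\Sigma_j}\to F_H$ locally uniformly on $U_0$, and $w_j\to w$ locally uniformly on $\R\times\R^n$. Every Jacobi field in the vector space
\[
\V:=\operatorname{span}\pi(\supp\nu)
\]
is calibrated on $\R$ for $e^kw$.
\end{theorem}

\begin{proof}
Start with the blow-up of Lemma \ref{tangent} and the boundaries of Proposition \ref{LL}. The set $X:=\pi(\supp\nu)$ consists of fields calibrated for $u^-$, hence for $u$, and $\conv X=\V$. Put $A_iJ:=e^{k(t_i)/2}(J(t_i),\dot J(t_i))$.

We may assume that the frames at time $t_i$ converge to a frame at $\xi$. Let $X'$ and $\V'$ be the sets corresponding to $X$ and $\V$ for this frame. By recurrence, every point of $X'$ is a limit of points of $A_iX$. Since $\dim A_i\V=\dim\V'$, it follows that $A_i\V\to\V'$.

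Fix $m\in\mathbb N$. Choose finitely many points of $X'$ whose convex hull contains the ball of radius $3m$ in $\V'$, and approximate them by points of $A_iX$. This gives $\Lambda$ such that, for all large $i$,
\[
B_i:=\{J\in\V\mid\|J\|_{t_i}\leq2m\}\subseteq\conv\{J\in X\mid\|J\|_{t_i}\leq\Lambda\}.
\]
Apply Lemma \ref{rare}, with $\eta=1/m$ and $\tau$ large, to sufficiently many disjoint intervals $[t_i-m,t_i+m]$. We obtain $i=i(m)\geq m$ such that every $J\in\V$ with $\|J\|_{t_i}\leq m$ has defect at most $1/m$ on $[t_i-m,t_i+m]$.

Now form a new blow-up, indexed by $m$. Its base point is $\varphi_{t_i}\xi_j$ with the transported frame, its scale is $r_je^{-k(t_i)/2}$, and its boundary is $\Sigma_j$, where $i=i(m)$ and $j=j(m)$ is sufficiently large. This change of chart replaces $J$ by $A_iJ$ and leaves the defects unchanged. By recurrence, the new blow-up again has tangent measure $\nu$. By Lemma \ref{limits}(i), its graphs subconverge locally uniformly on $\R\times\R^n$. In the limit, every element of $\V'$ has defect zero on every interval.
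\end{proof}

\section{Closing a generator inside a barrier}\label{secclose}

The aim of this section is the following result.

\begin{theorem}[Closing inside a barrier]\label{closing}
For every $\ep>0$ there are functions $\psi_j\in C_c^\infty(U_0)$, barriers $F_j$ for $g[\psi_j]$, and closed null geodesics $\Gamma_j\subseteq\{F_j=0\}$ of $g[\psi_j]$, such that
\begin{enumerate}[(i)]
\item $\|\psi_j\|_{C^2}\leq C\ep$, and $\psi_j\to0$ in $C^1$;
\item $F_j\to F_H$ locally uniformly;
\item the velocity curves of $\Gamma_j$ converge to $\hat K$ in the Hausdorff sense.
\end{enumerate}
\end{theorem}

If $K$ is a closed geodesic, take $\psi_j=0$, $F_j=F_H$ and $\Gamma_j=K$. Otherwise, fix the blow-up of Theorem \ref{linear}. Let $J\in\V$. Applying domination to linear variations of $J$ on $[t-1,t]$ and on $[t,t+1]$, we get
\begin{equation}\label{jet}
\bigl|w(t,J(t)+y)-w(t,J(t))-\langle\dot J(t),y\rangle\bigr|\leq C|y|^2\qquad\text{for all }y\in\R^n.
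\end{equation}
Integrating along $s\mapsto sJ$, and comparing \eqref{jet} with $|w|\leq C|x|^2$, we obtain
\begin{equation}\label{onV}
w(t,J(t))=\tfrac12\langle J(t),\dot J(t)\rangle,\qquad|\dot J(t)|\leq C|J(t)|.
\end{equation}
In particular, $J\mapsto|J(t)|$ is a Euclidean norm on $\V$, and $\dim\V\leq n$.

\subsection{Choosing two passages}

\begin{lemma}[Small steps]\label{weights}
For every $N$ there are a Euclidean norm $\|\cdot\|$ on $\V$, nonnegative symmetric operators $M_1,\dots,M_N$ with sum the identity, and a smooth function $\varrho>0$ with $|\dot\varrho|\leq C\varrho$, such that
\[
|J(t)|\geq\varrho(t)\|J\|,\qquad|(M_iJ)(i)|\leq\frac nN\varrho(i)\|J\|\qquad(J\in\V,\ t\in\R,\ 1\leq i\leq N).
\]
\end{lemma}
\begin{proof}
If $\V=0$, take $\varrho\equiv1$. Otherwise let $P_t$ be the form on $\V^*$ dual to $J\mapsto|J(t)|^2$. The function $\det\sum_{i=1}^N\lambda_iP_i$ is proper on $\{\lambda_i>0,\ \prod\lambda_i=1\}$, so it has a minimum. At a minimum, choose orthonormal coordinates by requiring $\sum\lambda_iP_i=\mathrm{Id}$. The Lagrange condition reads $\lambda_i\tr P_i=\dim\V/N$. Put $M_i:=\lambda_iP_i$ and $\varrho(t):=(\tr P_t)^{-1/2}$. Then
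\[
|J(t)|^2=\langle P_t^{-1}J,J\rangle\geq\varrho(t)^2\|J\|^2,\qquad|(M_iJ)(i)|^2=\lambda_i^2\langle P_iJ,J\rangle\leq\Bigl(\frac nN\Bigr)^2\varrho(i)^2\|J\|^2.
\]
The bound on $\dot\varrho$ follows from \eqref{onV}.
\end{proof}

A \emph{passage} is a crossing of the section $\{t=0\}$ of the $j$th chart by an orbit in $\hat K$. Its \emph{data} are the rescaled values $(x,dx/dt)\in\R^{2n}$.

\begin{lemma}[Two passages with room]\label{select}
Fix a Euclidean norm on $\V$. After passing to a subsequence, there is for each $j$ an orbit in $\hat K$ with two passages, whose data converge to $J^+\in\V$ for the earlier and to $J^-\in\V$ for the later one, and there is $\theta>0$, such that:
\begin{enumerate}[(i)]
\item $\|J^+-J^-\|\leq C\theta$, where $C$ depends only on $n$.
\item Every limit of data of passages between the two lies in $\V$, at distance at least $\theta$ from the closed ball $\mathbb B\subseteq\V$ with diameter $[J^-,J^+]$.
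\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_j$ be the flux of $\mu$ through the section, as a measure on the space of data. By the ergodic theorem, a typical orbit makes $m_j(A)$ passages with data in $A$ per unit time. Near the section, $\mu$ is the product of its flux and of Lebesgue measure along the orbits. Hence suitable multiples of $m_j$ converge vaguely to
\[
\nu^\perp:=\pi_\#\bigl((f\circ dt)\,\nu\bigr),
\]
where $f\geq0$ is a bump function with $f(0)>0$. No mass is lost in the limit, because $\hat K$ is a Lipschitz graph over the $(t,x)$-coordinates. So $\nu^\perp$ is a nonzero Radon measure supported in $\V$.

Extend the norm to $\R^{2n}$ and put $m:=21^{2n+1}$. At $\nu^\perp$-almost every point, the measure of small balls of radius $b$ is bounded below by a multiple of $b^{2n}$. Hence there are concentric balls $B$, open of radius $b$, and $B'$, closed of radius $20b$, with $\nu^\perp(B')<m\,\nu^\perp(B)$.

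Call a passage \emph{bad} if its data have norm at most $\Lambda_j$ and distance at least $1/\Lambda_j$ from $\V$. If $\Lambda_j\to\infty$ slowly enough, the bad data have measure $o(m_j(B))$. Cut a typical orbit at its passages through $B$. For each piece, let $n_1$ count its passages through $B'$ except the final one, and let $n_2$ count all its bad passages. For large $j$, the mean of $n_1+mn_2$ is less than $m$. So some piece has no bad passage and at most $m$ passages through $B'$. Along a subsequence, the data of the latter converge to an ordered list in $\V$ whose first and last entries lie in $\overline B$.

Put $\theta:=b/(10m)$, and start with the pair formed by the first and last entries. Suppose that the current pair has distance $l$, and that an entry between its members is closer than $\theta$ to the ball having the pair as a diameter. That entry is within $l/\sqrt2+\theta$ of one member, and we take these two as the new pair. The process stops after fewer than $m$ steps. After $i$ steps the distance is at most $2^{1-i/2}b+4\theta$. So the final pair has distance at most $3b$ and lies within $7b$ of the centre of $B$. The $\theta$-neighbourhood of its ball $\mathbb B$ therefore lies in the interior of $B'$, and both assertions follow.
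\end{proof}

\subsection{Proof of Theorem \ref{closing}}

Fix a smooth function $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. We choose a large number $\ell$ depending on $\ep$, then a large integer $N$, and finally let $j\to\infty$. The constants $C$ depend on none of these. Apply Lemma \ref{select} to the norm of Lemma \ref{weights}, and put $\rho:=\theta\varrho/3$.
\medskip

\noindent\textbf{Step 1: a connecting curve in the plane wave.}
Put $D_i:=M_i(J^+-J^-)$ and
\[
J^s:=J^-+\sum_{i=1}^N\chi(s-i)D_i,\qquad\sigma(t):=J^t(t),\qquad\beta(t):=w(t,\sigma(t)).
\]
Then $\sigma=J^-$ for $t\leq1$ and $\sigma=J^+$ for $t\geq N+1$. The function $\beta$ is smooth by \eqref{onV}. Since $0\leq\sum\chi(s-i)M_i\leq\mathrm{Id}$, we have $J^s\in\mathbb B$. Hence every limit $J$ of intermediate passages satisfies
\begin{equation}\label{room}
|J(t)-\sigma(t)|\geq3\rho(t)\qquad\text{for all }t.
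\end{equation}

On $[i,i+1]$ we have $|D_i|+|\dot D_i|\leq C\rho/N$, by Lemma \ref{weights} and \eqref{onV}. Let $v-q$ be attached to $(t,\sigma,\beta)$ for $g_0$, as in Remark \ref{attached}. By \eqref{HJ} and the Riccati equation,
\[
\E_{g_0}[v-q]=\Bigl(\dot\beta+\kappa\beta-\tfrac12|\dot\sigma|^2+\tfrac12\langle R\sigma,\sigma\rangle\Bigr)+\langle\ddot\sigma+\kappa\dot\sigma+R\sigma,y\rangle.
\]
Each $J^s$ is calibrated, and by \eqref{jet} we have $D_xw=\dot J^s$ along it. So on $[i,i+1]$ the first bracket equals $-\frac12|\chi'(t-i)D_i(t)|^2$. With $\delta:=C/N$ we conclude that
\begin{equation}\label{small}
\begin{gathered}
\E_{g_0}[v-q]=a(t)+\langle b(t),y\rangle,\qquad|a|\leq\delta^2\rho^2,\quad|b|\leq\delta\rho,\\
|w-q|\leq C|y|^2+\delta\rho|y|.
\end{gathered}
\end{equation}

\noindent\textbf{Step 2: the closed curve.}
Let $I:=[-\ell-1,N+\ell+3]$. By Lemma \ref{limits}(iii), there are curves $(t,\sigma_j,\beta_j)\to(t,\sigma,\beta)$ in $C^\infty(I)$ which follow the geodesic of the later passage for $t\leq1$, and that of the earlier passage for $t\geq N+1$. Together with the orbit arc between the two passages, they form smooth closed curves $\Gamma_j$. Since $\xi$ is not periodic, the lengths of these arcs tend to infinity. So (iii) follows from the minimality of $\hat K$.

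From now on $y:=x-\sigma_j(t)$. For large $j$, the rest of $\Gamma_j$ misses the tube
\[
\mathcal T:=\{t\in I,\ |y|\leq2\rho(t)\}.
\]
Indeed, by Lemma \ref{pinch}(ii), a point of that arc in $\mathcal T$ would belong to an intermediate passage with bounded data, contradicting \eqref{room}.

Let $v-q_j$ be attached to $(t,\sigma_j,\beta_j)$ for $g_j$, and put $E_j:=\E_{g_j}[v-q_j]$. Then $E_j\to\E_{g_0}[v-q]$ smoothly. Call $\{1\leq t\leq N+1,\ |y|\leq e^{-\ell}\rho\}$ the \emph{core}. If $N$ and $j$ are large, then
\begin{equation}\label{outside}
|E_j|\leq\tfrac\ep4|y|^2\quad\text{and}\quad|w_j-q_j|\leq C|y|^2\qquad\text{on }\mathcal T\text{ outside the core}.
\end{equation}
For $t\in[1,N+1]$ this follows from \eqref{small}, since $\delta e^\ell$ is as small as we wish. For the other values of $t$, the curve is a null geodesic in $\Sigma_j$. There the first bound follows from Remark \ref{attached}(b) and $D_y^2E_j\to0$, and the second from Lemma \ref{pinch}(i).
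\medskip

\noindent\textbf{Step 3: the new metric.}
Choose $\zeta:\R\to[0,1]$ supported in $[-\ell,N+\ell+2]$, with $\zeta=1$ on $[0,N+2]$ and $|\dot\zeta|\leq C/\ell$. Choose $\zeta_1:\R\to[0,1]$ supported in the interior of $I$, with $\zeta_1=1$ on $\supp\zeta$. Put
\[
\hat\psi_j(t,x):=\zeta_1(t)\,\chi\bigl(2-|y|/\rho(t)\bigr)\,\bigl(E_j+\ep|y|^2\bigr).
\]
By \eqref{outside}, $\hat\psi_j\geq0$ outside the core. By \eqref{small}, $|D_x^2\hat\psi_j|\leq C\ep$, and all derivatives of $\hat\psi_j$ are bounded independently of $j$. In the unscaled chart we define
\[
\psi_j(t,x,v):=r_j^2\,\hat\psi_j(t,x/r_j)\,\chi\bigl(2-|v|/\sqrt{r_j}\bigr).
\]
All its derivatives of order at most two tend to zero, except $D_x^2\psi_j$, which is bounded by $C\ep$. This proves (i). By Remark \ref{attached}(a) and Step 2, $\Gamma_j$ is null for $g[\psi_j]$.
\medskip

\noindent\textbf{Step 4: the new barrier.}
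In the rescaled chart, let $Q_j:=r_j^2(v-q_j)$, which is a height function. We glue it to $F_{\Sigma_j}$ with a logarithmic cutoff:
\[
\phi:=\zeta(t)\,\chi\Bigl(\frac1\ell\log\frac{\rho(t)}{|y|}\Bigr),\qquad F_j:=\phi^2Q_j+(1-\phi^2)F_{\Sigma_j}.
\]
Then $F_j=0$ on $\Gamma_j$, and $|F_j-F_{\Sigma_j}|=O(r_j^2)$. This gives (ii).

On $\{Q_j=0\}$, consider the vector field $Y:=-\nabla Q_j$. We have $Y(t)\to1$. The function $Y(y)$ vanishes at $y=0$, by the choice of $p$ in Remark \ref{attached}, and converges in $C^1$ to $Gy$. So $|Y(y)|\leq C|y|$. Together with $|\dot\rho|\leq C\rho$, this gives, for large $j$,
\[
|g^{-1}(dQ_j,d\phi)|\leq\frac C\ell,\qquad|d\phi|_h\leq\frac C{\ell r_j|y|}.
\]
Outside the core, $|F_{\Sigma_j}-Q_j|\leq Cr_j^2|y|^2$ by \eqref{outside}. On $\supp\phi$ outside the core, Lemma \ref{glue} thus yields
\[
r_j^{-2}\E_g[F_j]\leq\Bigl(\frac\ep4+\frac C\ell+o(1)\Bigr)|y|^2\leq\frac{3\ep}4|y|^2\leq\hat\psi_j,
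\]
provided that $C/\ell\leq\ep/4$. On the core, $F_j=Q_j$ and $r_j^{-2}\E_g[F_j]=E_j\leq\hat\psi_j$. Outside $\supp\phi$, we have $\E_g[F_j]\leq0\leq\psi_j$. By \eqref{potential}, $F_j$ is a barrier for $g[\psi_j]$. The null curve $\Gamma_j$ lies in its zero set, so it is a geodesic. \qed

\section{Proof of Theorem \ref{main}}\label{secproof}

Fix a small $\ep>0$, and let $\psi_j,F_j,\Gamma_j$ be as in Theorem \ref{closing}. Since $\Gamma_j$ lies in a locally achronal set, it is an embedded circle. We write $d_j:=d_h(\cdot,\Gamma_j)$. Two things remain to be done. We must make $\Gamma_j$ stable, and we must exclude imprisoned causal curves below the barrier, which would move the horizon away from $\Gamma_j$.

\subsection{Stability}

\begin{lemma}[Sign of the surface gravity]\label{gravity}
There is $f\in C^\infty(M)$ with $\kappa(\xi)-df(\xi)\geq-\ep/4$ for all $\xi\in\hat K$.
\end{lemma}
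\begin{proof}
We first show that $\kappa$ has nonnegative mean for every invariant probability measure on $\hat K$. Otherwise, by the ergodic theorem, some orbit satisfies $k(t)\geq c|t|-c'$ for all $t\leq0$, with $c>0$. In its chart, consider the curve $(t,0,v(t))$, $t\leq0$, where $v:=-\eta e^{-k(t)-ct/2}$. Its velocity has squared norm
\[
-2\kappa v-2\dot v+O(v^2)=cv+O(v^2).
\]
For small $\eta>0$ this is a past inextendible timelike curve in $U_0\cap\{F_H<0\}\subseteq D^+(S)$. It misses $S$, which is absurd.

If no $f$ exists, the Hahn--Banach theorem gives a probability measure on $\hat K$ for which every $df(\xi)$ has mean zero and $\kappa$ has negative mean. Its projection to $K$ is a stationary solution of the continuity equation for the generator field. This field is Lipschitz by Lemma \ref{pinch}. Hence the measure is invariant \cite[Section 8.1]{AGS}, a contradiction.
\end{proof}

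\begin{lemma}[Strict barriers]\label{strict}
There is a neighbourhood $U'\Subset U_0$ of $K$ such that, for large $j$, there are height functions $\bar F_j$, smooth near $\Gamma_j$ and vanishing on it, and functions $W_j\in C^\infty(U')$, with
\begin{gather*}
|\bar F_j-F_j|\leq1/j,\qquad\E_{g[\psi_j]}[\bar F_j]\leq\tfrac\ep2d_j^2,\\
\|W_j\|_{C^2}\leq C,\qquad\bar F_j-Cd_j^2\leq W_j\leq\bar F_j-d_j^2.
\end{gather*}
\end{lemma}
\begin{proof}
Fix $j$. Use the chart \eqref{chart} along $\Gamma_j$ for the metric $g[\psi_j]$, and the periodic solution $G$ of Lemma \ref{green}. By \eqref{HJ}, the function $Q:=v-\frac12\langle Gx,x\rangle$ satisfies $\E_{g[\psi_j]}[Q]=o(|x|^2)$. By Lemma \ref{pinch}(i), $|F_j-Q|\leq C|x|^2$ for small $x$. Put
\[
\phi:=\chi\Bigl(\frac1\ell\log\frac{\rho_0}{|x|}\Bigr),\qquad\bar F_j:=\phi^2Q+(1-\phi^2)F_j,
\]
where the constant $\rho_0>0$ is small, depending on $j$. As in Step 4 above, Lemma \ref{glue} gives $\E_{g[\psi_j]}[\bar F_j]\leq(C/\ell+o(1))|x|^2$ on $\supp\phi$, as $\rho_0\to0$. This yields the first two bounds. Since $|\bar F_j-F_j|\leq Cd_j^2$, the estimate of Lemma \ref{pinch}(i) also holds for $\bar F_j$. Now $W_j$ is given by Lemma \ref{whitney}.
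\end{proof}

Fix a smaller flow box $U_1\Subset U'$ around $K$, and $\chi_0\in C_c^\infty(U',[0,1])$ with $\chi_0=1$ near $\overline U_1$. Define
\[
\tilde g_j:=g[\psi_j-\ep\chi_0W_j].
\]
Then $\|\tilde g_j-g\|_{C^2}\leq C\ep$. By \eqref{potential},
\begin{equation}\label{strictineq}
\E_{\tilde g_j}[\bar F_j]\leq-\tfrac\ep2d_j^2\qquad\text{on }U_1.
\end{equation}
On $\Gamma_j$ we have $W_j=0$ and $ZW_j=1$. So $\Gamma_j$ is still a null curve in the zero set of a barrier, hence a geodesic of $\tilde g_j$. Its surface gravity is $\tilde\kappa_j=\kappa+\ep+o(1)$. By Lemma \ref{gravity} and Theorem \ref{closing}(iii), $\oint\tilde\kappa_j>0$ for large $j$.

We fix a distance inducing the $C^2_{loc}$ topology.

\begin{lemma}[Persistence]\label{persist}
For large $j$ there is a $C^2_{loc}$-open set $\mathcal O_j\subseteq\G(S)$ within distance $1/j$ of $\tilde g_j$, containing a metric equal to $g$ outside $U_0$, with the following property. Every $g'\in\mathcal O_j$ has a closed, future incomplete null geodesic $\Gamma'$ within distance $1/j$ of $\Gamma_j$, and a barrier $F'$ on $U_1$ with $F'=0$ on $\Gamma'$ and $|F'-\bar F_j|\leq1/j$.
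\end{lemma}

\begin{proof}
We keep the chart of the previous proof. The linearized null geodesic flow of $\tilde g_j$ along $\Gamma_j$ is triangular. The variation of $v$ solves $\dot v=-\tilde\kappa_jv$, with multiplier $\exp(-\oint\tilde\kappa_j)\neq1$. When it vanishes, the variation of $x$ solves the Jacobi equation of the plane wave limit.

Add to the potential a function $\frac\lambda2\psi$, where $\psi\in C_c^\infty(U_0)$ is nonnegative and equals $|x|^2$ near $\Gamma_j$. For small $\lambda\geq0$ this preserves $\Gamma_j$, $\tilde\kappa_j$ and \eqref{strictineq}. It replaces $R$ by $R-\lambda$ in the Jacobi equation. If $P_\lambda$ is the monodromy of this equation, then $\det(P_\lambda-\mathrm{Id})$ is an entire function of $\lambda$. It is nonzero for large real $\lambda$, because a periodic solution satisfies
\[
\oint\bigl(|\dot J|^2-\tilde\kappa_j\langle\dot J,J\rangle+\langle(\lambda-R)J,J\rangle\bigr)\,dt=0.
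\]
So for arbitrarily small $\lambda>0$ we obtain a metric $g''$ for which $\Gamma_j$ is a nondegenerate periodic orbit.

Let $g'$ be $C^2$-close to $g''$. By the implicit function theorem, it has a closed null geodesic $\Gamma'$ which is $C^2$-close to $\Gamma_j$ and has positive total surface gravity. Let $Q'$ be attached to $\Gamma'$ for $g'$, with the same $G$. As $g'\to g''$, we have $Q'\to Q$ in $C^1$, and $D_x^2\E_{g'}[Q']\to D_x^2\E_{g''}[Q]$ uniformly.

Choose a thin tube around $\Gamma_j$ on which $\bar F_j=Q$ and $D_x^2\E_{g''}[Q]$ is negative definite; this is possible by \eqref{strictineq}. By Remark \ref{attached}(b), $\E_{g'}[Q']\leq0$ on this tube. Let $\chi'$ be a cutoff supported in the tube, with $Z\chi'=0$ and $\chi'=1$ near $\Gamma_j$, and put
\[
F':=\bar F_j+\chi'\,(Q'-Q).
\]
Where $\chi'=1$, we have $F'=Q'$. Elsewhere \eqref{strictineq} is uniformly strict, so it survives small changes of the metric and of the differential. Hence $F'$ is a barrier for $g'$. Let $\mathcal O_j$ be a small neighbourhood of $g''$.
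\end{proof}

\subsection{The closed geodesic lies on the horizon}

After passing to a subsequence, $W_j\to W$ in $C^1_{loc}$. By Theorem \ref{closing},
\[
W\leq F_H-d_h(\cdot,K)^2,\qquad\text{and}\qquad W=0,\quad ZW=1\quad\text{on }K.
\]
Thus $\tilde g_j\to g_\infty:=g[-\ep\chi_0W]$ in $C^1$. On $D(S)$, the cones of $g_\infty$ are contained in those of $g$. They are strictly narrower on $(U_1\setminus K)\cap\{F_H\leq0\}$.

\begin{proposition}\label{horizon}
For large $j$ and every $g'\in\mathcal O_j$, we have $\Gamma'\subseteq H^+(S,g')$.
\end{proposition}

\begin{proof}
The curve $\Gamma'$ is closed and causal and misses $S$, so it misses $D^+(S,g')$. Each of its points is a limit of points with $F'<0$. If the proposition fails, we therefore find, along a subsequence, metrics $g'_j\in\mathcal O_j$ with barriers $F_j'$, and past inextendible $g_j'$-causal curves $\lambda_j$ which miss $S$ and start at points of $\{F_j'<0\}$ converging to $K$. Note that $g_j'\to g_\infty$ in $C^1_{loc}$ and $F_j'\to F_H$ uniformly on $U_1$. Put $V_s:=\{d_h(\cdot,K)<s\}$.
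\medskip

\noindent\textbf{Claim:} There is $s>0$, with $V_s\Subset U_1$, such that $\lambda_j$ leaves $V_s$ for all large $j$.
\medskip

\noindent\textbf{Proof of claim:} Write $F:=F_j'$ and $\mathcal H(\alpha):=\frac12(g_j')^{-1}(\alpha,\alpha)$. With $f$ from Lemma \ref{gravity} and a large constant $B$, consider on $V_s\cap\{F<0\}$ the function
\[
\Xi:=-\log|F|+BF_H-f.
\]
It is bounded below. With $\alpha:=dF$ and $\alpha_0:=dF_H$, we have almost everywhere
\[
|F|\,d\Xi=\alpha+|F|(B\alpha_0-df).
\]
Let $\xi\in\hat K$ lie over a nearest point of $K$, and let $o(1)$ refer to $s\to0$ and $j\to\infty$. By Lemma \ref{pinch}(ii), $\alpha_0=-\xi^\flat+o(1)$. Since $F$ is a barrier and $ZW=1$ on $K$, integration along the flow line gives
\[
\mathcal H(\alpha)\leq-|F|\bigl(\kappa(\alpha)+\ep-o(1)\bigr).
\]
The covector $\alpha-\alpha_0$ annihilates $Z$, so it is spacelike or zero. Writing $|\cdot|$ for its norm,
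\[
(g_j')^{-1}(\alpha,\alpha_0)=\mathcal H(\alpha)+\mathcal H(\alpha_0)-\tfrac12|\alpha-\alpha_0|^2\leq o(1)-\tfrac12|\alpha-\alpha_0|^2.
\]
Altogether, with a constant $C_f$ depending on $f$,
\[
\frac{\mathcal H(|F|\,d\Xi)}{|F|}\leq-\kappa(\xi)+df(\xi)-\ep+C_f|\alpha-\alpha_0|-\frac B2|\alpha-\alpha_0|^2+o(1).
\]
Choose $B\geq4C_f^2/\ep$. Then the right-hand side is at most $-\ep/2$ for small $s$ and large $j$. Hence $d\Xi(X)\geq c|X|_h$ for all future $g_j'$-causal vectors $X$, with some $c>0$.

As long as $\lambda_j$ stays in $V_s$, it stays in $\{F<0\}$, so $\Xi$ decreases along it at least at this rate. But $\lambda_j$ has infinite $h$-length, and $\Xi$ is bounded below. This proves the claim.
\medskip

Restart $\lambda_j$ at its first point on $\partial V_s$, and parametrize it by $h$-arclength. By the limit curve theorem, a subsequence converges to a past inextendible $g_\infty$-causal curve $\lambda$. It starts at a point of $U_1\setminus K$ with $F_H\leq0$. Near this point it is $g$-timelike, so it enters $U_1\cap\{F_H<0\}\subseteq D^+(S)$. Inside $D(S)$ it is $g$-causal. It therefore stays in $D^+(S)$ until it meets $S$, and then enters $I^-(S)$.

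So a compact piece of $\lambda$ runs from $I^+(S)$ to $I^-(S)$ within the open set $D(S)$. The same is true of $\lambda_j$ for large $j$. As $D(S)\setminus S$ is the disjoint union of the open sets $D(S)\cap I^\pm(S)$, the curve $\lambda_j$ meets $S$. This is a contradiction.
\end{proof}

For large $j$, the set $\mathcal O_j$ contains a metric $g'$ which equals $g$ outside $U$ and satisfies $\|g'-g\|_{C^2}\leq C\ep$. By Lemma \ref{persist} and Proposition \ref{horizon}, it has properties (i) and (ii). Since $\ep$ was arbitrary, Theorem \ref{main} is proved. \qed

\appendix

\section{Two auxiliary estimates}\label{appA}

\begin{proof}[Proof of Lemma \ref{glue}]
Put $\mathcal H(\alpha):=\frac12g^{-1}(\alpha,\alpha)$ and $\vartheta:=1-\phi^2$. The forms $dQ$, $dF_1$, $d\phi$ and the function $\Delta$ are invariant under the flow of $Z$. Moreover, $g^{-1}$ is positive definite on covectors annihilating $Z$, such as $d\Delta$ and $d\phi$. We compute at a zero of $F$, where $Q=-\vartheta\Delta$ and $F_1=\phi^2\Delta$. For $\alpha:=\phi^2dQ+\vartheta\,dF_1$,
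\[
\mathcal H(\alpha)=\phi^2\mathcal H(dQ)+\vartheta\mathcal H(dF_1)-\tfrac12\vartheta\phi^2|d\Delta|^2.
\]
Taylor's formula along the flow line gives $\mathcal H(dQ)=\E_g[Q]+\kappa(dQ)Q+O(\Delta^2)$, and likewise for $F_1$. The two linear terms contribute
\[
\vartheta\phi^2\Delta\bigl(\kappa(dF_1)-\kappa(dQ)\bigr)\leq C\vartheta\phi^2|\Delta||d\Delta|.
\]
Finally, $dF=\alpha-2\phi\Delta\,d\phi$, so
\[
\mathcal H(dF)=\mathcal H(\alpha)-2\phi\Delta\,g^{-1}(dQ,d\phi)-2\phi\vartheta\Delta\,g^{-1}(d\Delta,d\phi)+2\phi^2\Delta^2|d\phi|^2.
\]
By Young's inequality, the term $-\frac12\vartheta\phi^2|d\Delta|^2$ absorbs both terms linear in $d\Delta$, up to $C\Delta^2(1+|d\phi|^2)$. Evaluating $g^{-1}(dQ,d\phi)$ on $\{Q=0\}$ instead causes an error of the same size.
\end{proof}

\begin{lemma}[A smooth minorant]\label{whitney}
Let $\Gamma$ be a smooth embedded circle close to $K$, and put $d:=d_h(\cdot,\Gamma)$. Let $F$ be a function which is smooth near $\Gamma$ and vanishes on it. Suppose that, for $x\in\Gamma$ and $|X|_h\leq1/C$,
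\[
|dF_x|_h\leq C,\qquad|F(\exp_x^hX)-dF_x(X)|\leq C|X|_h^2.
\]
Then there is a smooth function $W$ on $\{d<1/C'\}$ with $\|W\|_{C^2}\leq C'$ and $F-C'd^2\leq W\leq F-d^2$. The constant $C'$ does not depend on $\Gamma$ or $F$.
\end{lemma}
\begin{proof}
We use Whitney's construction. Cover the complement of $\Gamma$ by balls $B_i$ with bounded overlap, whose radii $\delta_i$ are one tenth of the distance of their centres from $\Gamma$. Let $x_i\in\Gamma$ be a point nearest to the centre, and put
\[
W_i:=dF_{x_i}\circ(\exp^h_{x_i})^{-1}-C_1\delta_i^2.
\]
For large $C_1$, the function $W_i$ satisfies all the required bounds on $2B_i$. So does $W_0:=F-d^2$ on a sufficiently thin tube around $\Gamma$, since the hypothesis bounds the Hessian of $F$ on $\Gamma$. On overlaps, these functions differ by $O(d^2)$. By interpolation, their differentials differ by $O(d)$. Patch them with a partition of unity which uses only $W_0$ near $\Gamma$ and whose $l$th derivatives are $O(d^{-l})$ for $l\leq2$.
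\end{proof}

\section{Tangent measures}\label{appB}

\begin{proof}[Proof of Lemma \ref{tangent}]
Cutting a ball of radius $r'\geq r$ into $C(r'/r)^D$ pieces of diameter less than $r$, we see that
\begin{equation}\label{cover}
\int_{B(\eta,r')}\frac{d\mu(\xi)}{\mu(B(\xi,r))}\leq C\Bigl(\frac{r'}r\Bigr)^D\qquad\text{for all }\eta.
\end{equation}
By Fubini's theorem, $\int\mu(B(\xi,r'))/\mu(B(\xi,r))\,d\mu(\xi)$ obeys the same bound.

Let $P_m$ be the law of $(\xi,\mu_{\xi,e^{-s}})$, where $\xi$ has law $\mu$ and $s$ is independent and uniform in $[m,2m]$. By the last bound, the means of $\nu(B(0,\Lambda))$ and of $1/\nu(\overline B(0,1/\Lambda))$ under $P_m$ are at most $C\Lambda^D$, for $\Lambda\geq1$. So a subsequence of $(P_m)$ converges weakly to a probability measure $P$, and $0\in\supp\nu$ holds $P$-almost surely. Every point of $\supp P$ comes from a blow-up.

The maps $(\xi,s)\mapsto(\xi,s+\log2)$ and $(\xi,s)\mapsto(\varphi_1\xi,s+k(1)/2)$, where $k$ is computed along the orbit of $\xi$, preserve $\mu\otimes ds$ and move $s$ by a bounded amount. Passing to the limit, $P$ is invariant under
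\[
(\xi,\nu)\mapsto\bigl(\xi,[(2\,\mathrm{Id})_\#\nu]\bigr)\qquad\text{and}\qquad(\xi,\nu)\mapsto\bigl(\varphi_1\xi,[(e^{k(1)/2}D\varphi_1)_\#\nu]\bigr).
\]
Poincar\'e's recurrence theorem for the second map provides the times $t_i$, for $P$-almost every $(\xi,\nu)$.

Let $\mathcal C$ be the closed convex hull of $\supp\nu$. It contains $0$, so $\operatorname{dist}(z,2\mathcal C)\leq\operatorname{dist}(z,\mathcal C)$ for every $z$. By the first invariance, both sides have the same law. Hence $\mathcal C=2\mathcal C$ almost surely.

Let $\nu_z$ be the normalized translate of $\nu$ by $-z$. Then $(\mu_{\xi,r})_z=\mu_{\xi+rz,r}$. So Fubini's theorem and \eqref{cover} give, for bounded continuous $\Phi\geq0$,
\[
\iint_{|z|<\Lambda}\Phi(\nu_z)\,d\nu(z)\,dP_m\leq C\Lambda^D\int\Phi(\nu)\,dP_m.
\]
The inner integral on the left is lower semicontinuous in $\nu$. The inequality therefore holds for $P$, and then for all Borel functions $\Phi\geq0$. Thus a property of $P$-almost every $\nu$ also holds for $\nu_z$, for $\nu$-almost every $z$.

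In particular, almost surely $\mathcal C-z=2(\mathcal C-z)$ for $\nu$-almost every $z$. Since $0\in\mathcal C$, this gives $-z\in\mathcal C$. So the convex cone $\mathcal C$ is symmetric, that is, a linear subspace. A convex set which is dense in a finite-dimensional subspace is equal to it, so $\conv\supp\nu=\mathcal C$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{Barthe} F.~Barthe, On a reverse form of the Brascamp--Lieb inequality, \emph{Invent. Math.} 134 (1998).

\bibitem{Bernard} P.~Bernard, Existence of $C^{1,1}$ critical sub-solutions of the Hamilton--Jacobi equation on compact manifolds, \emph{Ann. Sci. \'Ecole Norm. Sup.} 40 (2007).

\bibitem{BFW} M.~Blau, D.~Frank and S.~Weiss, Fermi coordinates and Penrose limits, \emph{Class. Quantum Grav.} 23 (2006).

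\bibitem{CI} P.~T.~Chru\'sciel and J.~Isenberg, On the dynamics of generators of Cauchy horizons, arXiv:gr-qc/9401015.

\bibitem{DST} J.~Du, X.~Su and P.~Thieullen, $C^2$-generic periodicity and hyperbolicity of Aubry sets, arXiv:2612.20702.

\bibitem{FR} A.~Figalli and L.~Rifford, Closing Aubry sets I and II, \emph{Comm. Pure Appl. Math.} 68 (2015).

\bibitem{Forster} J.~Forster, A linear lower bound on the unbounded error probabilistic communication complexity, \emph{J. Comput. System Sci.} 65 (2002).

\bibitem{Green} L.~W.~Green, A theorem of E.~Hopf, \emph{Michigan Math. J.} 5 (1958).

\bibitem{Hawking} S.~W.~Hawking, Chronology protection conjecture, \emph{Phys. Rev. D} 46 (1992), 603--611.

\bibitem{Hochman} M.~Hochman, Dynamics on fractals and fractal distributions, arXiv:1008.3731.

\bibitem{KRW} B.~S.~Kay, M.~J.~Radzikowski and R.~M.~Wald, Quantum field theory on spacetimes with a compactly generated Cauchy horizon, \emph{Comm. Math. Phys.} 183 (1997), 533--556.

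\bibitem{LL} J.-M.~Lasry and P.-L.~Lions, A remark on regularization in Hilbert spaces, \emph{Israel J. Math.} 55 (1986).

\bibitem{Mai} J.~Mai, A simpler proof of $C^1$ closing lemma, \emph{Sci. Sinica Ser. A} 29 (1986).

\bibitem{Mane} R.~Ma\~n\'e, An ergodic closing lemma, \emph{Ann. of Math.} 116 (1982).

\bibitem{Metsch} A.~Metsch, A Lorentzian Lasry--Lions regularization theorem, arXiv:2606.23976.

\bibitem{Min14} E.~Minguzzi, Completeness of Cauchy horizon generators, arXiv:1406.5909.

\bibitem{Min16} E.~Minguzzi, The boundary of the chronology violating set, arXiv:1603.08190.

\bibitem{MP} P.~M\"orters and D.~Preiss, Tangent measure distributions of fractal measures, \emph{Math. Ann.} 312 (1998).

\bibitem{ONeill} B.~O'Neill, \emph{Semi-Riemannian geometry}, Academic Press, 1983.

\bibitem{Penrose} R.~Penrose, Any space-time has a plane wave as a limit, in \emph{Differential geometry and relativity}, Reidel, 1976.

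\bibitem{Pugh} C.~C.~Pugh, The closing lemma, \emph{Amer. J. Math.} 89 (1967).

\bibitem{Thorne} K.~S.~Thorne, Closed timelike curves, in \emph{General relativity and gravitation 1992}, IOP Publishing, 1993.

\bibitem{Wald} R.~M.~Wald, \emph{General relativity}, University of Chicago Press, 1984.

\end{thebibliography}

\end{document}
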